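# The Approximability of the Metric Vehicle Routing Problem with Transhipment Facilities under Proportional Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Vehicle Routing Problem with Transhipment Facilities (VRPTF), vehicles of capacity $Q$ bring each order, unsplit, either to the customer or to a facility that forwards it. A facility can be visited only once and therefore has a hard capacity. This paper studies instances with metric routing costs in which every facility may serve every customer, at a common price $\lambda$ per unit of demand and distance. For these instances, the best polynomial-time approximation ratio is $\Theta(\max\{1,1/(\lambda Q)\})$, unless P = NP. In particular, if forwarding is no cheaper per unit than a full vehicle ($\lambda Q\ge 1$), a constant factor is achievable for arbitrary demands without exceeding any capacity. For unit demands the factor is constant for every $\lambda$.

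The guarantees hold against the two-index LP-relaxation with connectivity inequalities and one new family of cuts, which can be separated in quadratic time. The set-partitioning relaxation with the cuts previously used for the problem has gap $\Omega(\sqrt Q)$, even for unit demands and $\lambda Q=1$. Restricting the admissible facilities, or adding a minimum charge, makes the problem NP-hard to approximate within a polynomial factor.

**Keywords:** *transhipment facilities, unsplittable demands, hard capacities, integrality gap, approximation algorithms*

## 1 Introduction

A distributor can often choose between driving to a customer and leaving the order with a contractor, who completes the delivery for a fee. Baldacci, Ngueveu and Wolfler Calvo (2017) modelled this choice as the VRPTF and solved it by branch-and-cut-and-price. On their industrial instances the root bound averages 98.7% of the best solution value. Their work leaves open whether a tractable bound, or a heuristic, can be guaranteed to stay close to the optimum.

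The difficulty comes from the rule that a facility is visited at most once. This rule turns each facility into a bin of size $Q$, into which whole orders must be packed. In location problems, hard capacities together with unsplittable demands normally exclude every approximation ratio. In the VRPTF, an order that does not fit can be delivered directly, but doing so may cost far more than forwarding it. This paper determines, for tariffs proportional to demand and distance, when that option is enough to overcome the packing obstacle.

### 1.1 Literature review

Without facilities, the VRPTF is the Capacitated Vehicle Routing Problem. Constant factors for it follow from tour partitioning (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987). Harks et al. (2013) obtained constant factors for location routing with uncapacitated depots. Without capacities, the VRPTF is close to the traveling purchaser and connected facility location problems, whose metric versions also admit constant factors (Ravi and Salman 1999, Gupta et al. 2001). Friggstad et al. (2016) added load bounds to connected facility location and allowed them to be violated.

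Capacitated facility location with *splittable* demands has constant-factor algorithms based on local search (Pál et al. 2001) and on a multicommodity flow relaxation (An et al. 2017). Its standard relaxation has a bounded gap for equal opening costs (Levi et al. 2012). In general the gap is unbounded, even with the classical flow-cover inequalities (Kolliopoulos and Moysoglou 2014). Zhao and Xiao (2026) recently gave a constant factor for a hard-capacitated model in which customers reach facilities through shared cables. With *unsplittable* demands, feasibility of capacitated facility location is NP-complete, and algorithms overload the facilities (Bateni and Hajiaghayi 2012, Behsaz et al. 2016).

For the VRPTF itself, Baldacci et al. (2017) gave a two-index formulation, a set-partitioning formulation and several families of cuts. Four of these families linearize a nonlinear rounded capacity inequality. We know of no published worst-case guarantee for these relaxations.

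Several of our tools come from earlier work:

- The new cuts combine the knapsack-cover principle of Carr et al. (2000) with the device of bounding the farthest visited node, familiar from the $k$-MST problem (Garg 1996).
- We use the tree packing of Bang-Jensen et al. (1995), the filtering of Ravi and Salman (1999) and Gupta et al. (2001), and the rounding of Shmoys and Tardos (1993).
- Sampling followed by repair has been applied to multiple covering constraints by Bera et al. (2014) and Chekuri et al. (2022).
- Keeping one partly filled facility per cluster is an idea found in Levi et al. (2012) and Li (2015).

### 1.2 Contributions of this paper

Call an instance *proportional* if the routing costs $r$ are metric, every facility may serve every customer, and forwarding demand $q_i$ from facility $j$ costs $\lambda q_i r_{ij}$. A full vehicle costs $1/Q$ per unit of demand and distance. Hence
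$$\theta=\max\{1,\,1/(\lambda Q)\}$$
equals one unless the contractor undercuts a full vehicle.

Our main result is a deterministic polynomial-time algorithm that, on proportional instances, returns a feasible solution within a factor $O(\theta)$ of an explicit LP bound. No order is split and no capacity is exceeded. The order of this factor is optimal unless P = NP. For unit demands the factor is $O(1)$ for every $\lambda$. The hidden constants are absolute, but they are large and have not been optimized.

Two ideas drive the proof. First, a well-filled facility pays for its own trip from the depot. We use this to confine all fractional assignments to facilities that can cheaply exchange small orders. Second, such exchanges turn every overloaded facility into a *minimal* cover. Removing any one order then restores feasibility, so we may remove the nearest one, whose direct delivery is affordable.

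Section 2 defines the problem and its relaxation, and Section 3 introduces the new cuts. Section 4 describes the rounding procedure. Section 5 states the guarantees and their limits, and Section 6 concludes. Proofs are collected in the e-companion.

## 2 Problem description and two-index relaxation

The node set is $V=\{0\}\cup V'$, where $0$ is the depot and $V'$ is partitioned into customers $V_C$ and facilities $V_F$. Let $n=|V|$. The routing costs $r_{ij}\ge0$ are rational and symmetric and satisfy the triangle inequality. Distinct nodes may be at distance zero. Customer $i$ has an integer demand $1\le q_i\le Q$.

A solution is a set of routes through the depot that together visit each node of $V'$ at most once. Every unvisited customer $i$ is assigned to one visited facility $j$, at cost $d_{ij}$. The demand visited by a route, plus the demand assigned to its facilities, is at most $Q$. The minimum total of routing and assignment costs is denoted by $OPT$. Except in Theorem 3(b), instances are proportional: all assignments are allowed, and $d_{ij}=\lambda q_ir_{ij}$ for a rational $\lambda>0$.

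Variables $x_e$, $y_j$ and $z_{ij}$ describe edges, visits and assignments. For customers we set $z_{ii}=y_i$, and $z_{ii'}=0$ for every other customer $i'$. The *load* of node $j$ is $\ell_j(z)=\sum_i q_iz_{ij}$. We write $r(x)=\sum_e r_ex_e$ and $d(z)=\lambda\sum_{i,j}q_ir_{ij}z_{ij}$, and $\delta(S)$ for the set of edges leaving $S$. The two-index relaxation of Baldacci et al. (2017), with their connectivity inequalities, minimizes $r(x)+d(z)$ subject to

$$x(\delta(j))=2y_j,\qquad j\in V', \tag{1}$$

$$y_i+\sum_{j\in V_F}z_{ij}=1,\qquad i\in V_C, \tag{2}$$

$$x(\delta(S))\ge \frac2Q\sum_{j\in S}\ell_j(z),\qquad S\subseteq V', \tag{3}$$

$$x(\delta(S))\ge 2\sum_{j\in S}z_{ij},\qquad S\subseteq V',\ i\in S\cap V_C, \tag{4}$$

$$x,z\ge0,\qquad 0\le y\le 1. \tag{5}$$

Upper bounds on $x$ will not be needed. Let $LB_0$ be the optimal value. Inequalities (3) and (4) are separated by minimum cut computations.

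An *allocation* is a matrix $z\ge0$ in which the row of customer $i$ is supported on $V_F\cup\{i\}$ and sums to one, and in which every facility has load at most $Q$. Its *extended cost* is
$$e(z)=\sum_{i,j}q_iz_{ij}\Big(\lambda r_{ij}+\frac{r_{0j}}Q\Big).$$
A *network* is a connected graph $T$ on a subset of $V$ containing the depot. Its cost is $r(T)$.

For $t\ge0$, let $B_t=\{j\in V':r_{0j}>t\}$. Every solution of (1)–(5) satisfies
$$\int_0^\infty x(\delta(B_t))\,dt\le r(x),\qquad e(z)\le r(x)+d(z). \tag{6}$$
The first inequality holds because $|r_{0i}-r_{0j}|\le r_{ij}$. The second follows by integrating (3) over the sets $B_t$.

## 3 Strengthening the relaxation with radial cover inequalities

Let $C_t=V_C\setminus B_t$ and $m_t=|V_F\setminus B_t|$. If no vehicle travels beyond distance $t$, the facilities handle at most $Qm_t$ units, and the rest must be delivered directly within $C_t$. For $t\ge0$ and $U\subseteq C_t$ such that
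$$\rho=q(V_C\setminus U)-Qm_t>0,$$
the *radial cover inequality* is
$$\frac{\rho}{2}\,x(\delta(B_t))+\sum_{i\in C_t\setminus U}q_iy_i\ \ge\ \rho. \tag{7}$$

**Proposition 1** *Inequalities (7) are valid for the VRPTF and can be separated with $O(n^2)$ arithmetic operations.*

*Proof.* See Section 7.1. □

Let $LB$ be the optimal value subject to (1)–(5) and (7). It can be computed in polynomial time by the ellipsoid method. Since (7) involves only $x$ and $y$, it can also be added to a column generation master without changing the structure of the pricing problem.

The cuts used by Baldacci et al. (2017) cannot replace (7). We keep their names for the families.

**Proposition 2** *For every integer $k\ge2$ there is a proportional instance with unit demands, $Q=k^2$ and $\lambda Q=1$, on which the following relaxation has value below $3\,OPT/\sqrt Q$: the set-partitioning LP over elementary routes, with all CI, MI, RCI and RCII-a, -b, -c and -d inequalities.*

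*Proof.* See Section 7.1. □

## 4 Rounding procedure

Fix a rational solution $(x,y,z)$ of (1)–(5), and let $L=r(x)+d(z)$. All constructions in this section are deterministic and take polynomial time. The notation $O(\cdot)$ hides only absolute constants.

### 4.1 Limiting the radius

This is the only step that uses the new inequalities.

**Lemma 1** *If $(x,y,z)$ satisfies (7), one can find $D\le 3L$ and an allocation $z^1$ such that*
$$\ell_j(z^1)=0\ \ (j\in B_D),\qquad z^1_{ii}\le 2y_i\ \ (i\in V_C),\qquad e(z^1)=O(L). \tag{8}$$

*Proof.* See Section 7.2. □

In the rest of the section, $D\ge 0$ and $z^1$ are any radius and allocation satisfying (8).

### 4.2 Selecting the customers to visit

We use the tree packing theorem of Bang-Jensen et al. (1995), in the polynomial-time form of Post and Swamy (2015). The statement below is their theorem applied to the digraph that gives capacity $x_e/2$ to both orientations of each edge.

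**Lemma 2** *Consider a multigraph with root $0$ and rational edge capacities $x\ge0$. Let $\kappa_j$ be the minimum capacity of a cut separating $j$ from $0$. One can find polynomially many trees containing $0$, with positive weights summing to one, such that:*

- *each edge $e$ lies in trees of total weight at most $x_e$;*
- *each node $j$ lies in trees of total weight at least $\min\{1,\kappa_j/2\}$.*

Put $p_i=z^1_{ii}$ and
$$C^*=\{i\in V_C: r_{0i}>0,\ p_i<1/5\}.$$
The *scale* $\sigma(j)$ of a node with $r_{0j}>0$ is the integer power of two satisfying $\sigma(j)/2<r_{0j}\le\sigma(j)$. The next lemma meets any number of quotas, at the extra cost of a constant number of trips per quota.

**Lemma 3** *Let $\alpha^g$, $g\in G$, be nonnegative rational vectors on $C^*$, where $\alpha^g$ is supported on customers of a single scale $\sigma_g$. Let $b_g=\sum_ip_i\alpha^g_i$. One can find $W\subseteq C^*$ with $\alpha^g(W)\ge b_g$ for all $g$, and a network containing $W$ of cost $O(L+\sum_g\sigma_g)$.*

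**Lemma 4** *One can find an allocation $z^2$ with $e(z^2)=O(L)$ and a network $T_1$ of cost $O(L+D)$ such that:*

- *$z^2$ uses no facility of $B_D$;*
- *$z^2_{ii}=1$ for every customer $i\notin C^*$;*
- *$T_1$ contains every customer with $z^2_{ii}>0$.*

*Proofs.* See Section 7.3. □

### 4.3 Selecting the facilities

We first gather the remaining demand at hubs that are cheap to connect.

**Lemma 5** *One can find hubs $h(i)\in\{0\}\cup(V_F\setminus B_D)$ for $i\in C^*$, and a network $T_2$ containing them, such that $r(T_2)=O(L)$ and $\sum_{i\in C^*}\lambda q_ir_{i,h(i)}=O(L)$. If $\lambda Q<1$, every hub is the depot.*

We then confine all splitting between facilities to a set whose members can each be given a separate trip.

**Lemma 6** *One can find an allocation $z^3$ and a set $H\subseteq V_F$ such that*
$$z^3_{ii}=z^2_{ii}\ \ (i\in V_C),\qquad e(z^3)=O(L),\qquad \sum_{j\in H}r_{0j}=O(L+D).$$
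*For every customer $i$, the facilities $j$ with $z^3_{ij}>0$ either all belong to $H$ or consist of $h(i)$ alone.*

*Proofs.* See Section 7.4. □

### 4.4 Assigning whole orders

A set of customers is a *minimal cover* if its demand exceeds $Q$ but drops to at most $Q$ when any one member is removed. Suppose such a set is assigned to a facility and $\lambda Q\ge1$. Then the distance from the facility to the nearest member is at most the forwarding cost of the whole set. We show that exchanges within $H$ reduce every overload to this case.

**Lemma 7** *Suppose that $\lambda Q\ge1$, or that all demands equal one. One can find an integral allocation $z^4$ with $e(z^4)=O(L+D)$, and a network of cost $O(L+D)$ containing every node with positive load in $z^4$.*

*Proof.* See Section 7.5. □

### 4.5 Building the routes

The last step is standard tour partitioning.

**Lemma 8** *Given an integral allocation $z'$ and a network $T$ containing all its loaded nodes, one can find a feasible VRPTF solution of cost at most $6r(T)+4e(z')$.*

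*Proof.* See Section 7.5. □

## 5 Worst-case results

**Theorem 1** *There is a deterministic polynomial-time algorithm that, on every proportional instance, returns a feasible solution of cost $O(\theta)\cdot LB$. If all demands equal one, the cost is $O(1)\cdot LB$ for every $\lambda$.*

Without the new cuts, the additional loss is at most a constant number of trips.

**Theorem 2** *Every proportional instance satisfies $OPT=O(\theta\,LB_0+\max_jr_{0j})$. For unit demands, $\theta$ can be replaced by one.*

The last theorem shows that the factor $\theta$ is necessary. It also shows that Theorem 1 does not survive two natural changes to the model, even though both only make forwarding less attractive.

**Theorem 3**

*(a) Fix a rational $\gamma\in(0,1)$. On proportional instances with $\lambda Q=\gamma$, it is NP-hard to approximate $OPT$ within any factor below $\theta=1/\gamma$. Some of these instances have $OPT\ge\theta\,LB$.*

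*(b) Fix $\varepsilon>0$. With metric routing costs, it is NP-hard to approximate $OPT$ within $n^{1/4-\varepsilon}$ in each of the following cases:*

- *$d_{ij}=q_ir_{ij}/Q$, but each customer has its own set of admissible facilities;*
- *all facilities are admissible, and $d_{ij}=\max\{q_i,\sqrt Q\}\,r_{ij}/Q$.*

*Proofs.* See Section 7.6. □

## 6 Conclusions

For metric instances with proportional tariffs and unrestricted assignments, the approximability of the VRPTF is determined, up to an absolute constant, by the single number $\lambda Q$. When $\lambda Q\ge1$, direct delivery overcomes the packing obstacle, and one simple family of cuts gives the two-index relaxation a constant gap.

If all assignments are allowed and the tariffs lie between $\lambda q_ir_{ij}$ and $\kappa\lambda q_ir_{ij}$, the guarantee worsens by at most a factor $\kappa$. The industrial instances of Baldacci et al. (2017) have restricted facility sets and are not covered. Theorem 3(b) shows that a constant guarantee for such instances needs further assumptions. Reducing the constants and testing (7) computationally are left for future work.

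---

# e-companion

## 7 Proofs of statements

### 7.1 Radial cover inequalities

**Proof of Proposition 1.** If a route enters $B_t$, then $x(\delta(B_t))\ge2$ and (7) holds. Otherwise, at most $Qm_t$ units of the demand of $V_C\setminus U$ pass through facilities. At least $\rho$ units then belong to visited customers, all of which lie in $C_t\setminus U$.

For separation, fix $t$ and let $w=x(\delta(B_t))/2$. Nothing is violated if $w\ge1$. If $w<1$, the violation
$$(1-w)\rho-\sum_{i\in C_t\setminus U}q_iy_i$$
is maximized by $U=\{i\in C_t:y_i>1-w\}$, and a positive violation implies $\rho>0$. There are at most $n$ distinct sets $B_t$. They are nested, so all their cut values can be computed in $O(n^2)$ operations. □

**Proof of Proposition 2.** Take a star metric centred at the depot. Facility 1 and $Q-k$ *inner* customers lie at the centre. Each of $Q+k$ *outer* customers lies on its own leaf at distance 1. Facility 2 lies on a leaf at distance $k$. Every solution visits facility 2 or at least $k$ outer customers, so $OPT\ge2k$.

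Use the following single-node routes:

- weight 1 for each inner customer;
- weight $1/(Q+k)$ for each outer customer;
- total weight $y_1=1$ for facility 1 and $y_2=(k-1)/Q$ for facility 2, each spread uniformly over all assignments of $Q$ outer customers.

Each outer customer is covered $(1+Q+k-1)/(Q+k)=1$ times. The cost is
$$2+1+\frac{(k-1)(3k+1)}{k^2}<6.$$

It remains to check the cuts. Inequalities (3) and CI, which is (4), hold route by route. Only depot edges are used, so the multistar inequalities MI reduce to (3). The families RCII-a and RCII-c round the total demand and yield no cut here, since it equals $2Q$. For unit demands, RCII-b dominates RCII-d.

For $s=|S\cap V_C|$ not divisible by $Q$, inequality RCII-b reads
$$\tfrac12x(\delta(S))+\frac1{s\bmod Q}\sum_{i\in S\cap V_C}\ \sum_{j\in V_F\setminus S}z_{ij}\ \ge\ \lceil s/Q\rceil .$$
If $s<Q$, this is the average of inequalities (4) over $i\in S\cap V_C$. Suppose $Q<s<2Q$, and let $S$ contain $s_1$ outer customers. Then
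$$s-Q\le s_1-k\le \frac{Qs_1}{Q+k}.$$
Hence facility $j$ contributes at least $y_j$ to the left-hand side, whether or not $j\in S$. The customers contribute at least $s/(Q+k)$. The total is at least
$$1+\frac{k-1}{Q}+\frac{Q+1}{Q+k}\ge2.$$

Finally, RCI is nontrivial only when $V_F\subseteq S$. It then coincides with RCII-b, or follows from (3) if $Q$ divides $s$. □

### 7.2 Limiting the radius

From now on, let $a_i=\sum_jz_{ij}r_{ij}$, so that $\sum_i\lambda q_ia_i=d(z)$.

**Proof of Lemma 1.** If $r(x)>0$, then by (6) there are $t\in[0,r(x)]$ and $D\in[2r(x),3r(x)]$ with
$$x(\delta(B_t))\le1,\qquad x(\delta(B_D))\le1.$$
If $r(x)=0$, take $t=D=0$. In both cases $t\le D/2$.

Set $p_i=\min\{1,2y_i\}$ for $i\in C_D$, and $p_i=0$ otherwise. Let $U=\{i\in C_D:y_i\ge1/2\}$. Then
$$\sum_iq_i(1-p_i)=q(V_C\setminus U)-2\sum_{i\in C_D\setminus U}q_iy_i\ \le\ Qm_D. \tag{9}$$
This is immediate if $q(V_C\setminus U)\le Qm_D$. Otherwise it follows from (7) and $x(\delta(B_D))\le1$.

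Put $z^1_{ii}=p_i$. For each customer, keep as much of its assignment $z_{ij}$, $j\in V_F\setminus B_D$, as fits in the remaining mass $1-p_i$. The mass still unplaced is at most $\sum_{j\in B_D}z_{ij}$. Place it arbitrarily in the unused capacity of $V_F\setminus B_D$, which suffices by (9).

The direct and retained parts cost $O(e(z))$. To bound the rest, note that
$$r_{0i}\le t+2a_i.$$
This is trivial for $i\notin B_t$. For $i\in B_t$, inequality (4) puts at least half the mass of $i$ outside $B_t$, at distance at least $r_{0i}-t$ from $i$.

Let $j\in B_D$ and $j'\notin B_D$. Then $D<r_{0j}\le r_{ij}+D/2+2a_i$, so $D\le2r_{ij}+4a_i$. Consequently
$$r_{ij'}\le r_{0i}+D\le3r_{ij}+8a_i,\qquad r_{0j'}<r_{0j}.$$
The newly placed mass therefore costs at most $3e(z)+8d(z)$, which is $O(L)$ by (6). □

### 7.3 Selecting the customers

Apply Lemma 2 to $10x$, and let $\gamma_T$ be the weight of tree $T$. Then $\sum_T\gamma_Tr(T)\le10L$. By (4) and (8), customer $i$ lies in trees of total weight at least $\min\{1,5p_i\}$.

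**Proof of Lemma 3.**

*Pieces.* Turn each tree $T$ into a tour from the depot of length at most $2r(T)$. For each scale $\sigma$, scan the customers of $C^*$ of that scale in tour order. Start a new *piece* at the first one, and again whenever the tour distance from the start of the current piece exceeds $\sigma$. A piece $P$ of scale $\sigma(P)$ lies on a path from the depot of length at most $2\sigma(P)$.

Associate with $P$ the interval of the tour of length $\sigma(P)/4$ that follows its start. This interval exists because the return to the depot is longer than $\sigma(P)/2$. Intervals of equal scale are disjoint.

If intervals of scales $\sigma>\sigma'$ meet, their starts are within distance $\sigma/4$. Then $\sigma'>\sigma/2-\sigma/4$, so $\sigma'=\sigma/2$. Each point of the tour thus lies in at most two intervals, and the pieces of $T$ satisfy
$$\sum_P\sigma(P)\le16r(T).$$

*Sampling.* Select every piece of every tree $T$ independently, with probability $\gamma_T$. The expected cost of the corresponding paths is at most $320L$. Since $5p_i<1$, a customer $i\in C^*$ is covered with probability at least $1-\exp(-5p_i)\ge3p_i$.

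*Repair.* Fix $g$ with $b_g>0$. Before sampling, build a repair list. Start from the empty set, and repeatedly add the piece with the largest uncovered $\alpha^g$-weight until the weight reaches $b_g$. This terminates because the pieces cover every $i\in C^*$ with $p_i>0$. Let the list have $n_g$ pieces, all of which have scale $\sigma_g$. If $n_g=1$, buy that piece.

Suppose $n_g\ge2$, and let $Z$ be the union of the first $n_g-1$ pieces of the list. Then $\alpha^g(Z)<b_g$. For any piece $P$, each of the first $n_g-1$ greedy gains is at least $\alpha^g(P\setminus Z)$. Hence
$$\alpha^g(P\setminus Z)\le \frac{b_g}{n_g-1}.$$

Let $X_g$ be the $\alpha^g$-weight covered by the sample outside $Z$. Its mean satisfies $\bar X_g\ge3b_g-\alpha^g(Z)\ge2b_g$. Let $\Delta_P$ be the decrease in $X_g$ caused by deleting $P$ from the sample. Then $0\le\Delta_P\le b_g/(n_g-1)$ and $\sum_P\Delta_P\le X_g$.

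The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) states that a function $X$ of independent variables satisfies $\operatorname{Var}X\le\sum_P\mathbb E(X-X_P)^2$ whenever $X_P$ does not depend on variable $P$. It gives
$$\operatorname{Var}X_g\le\sum_P\mathbb E\,\Delta_P^2\le \frac{b_g\bar X_g}{n_g-1}.$$

Put $Y_g=4(X_g-\bar X_g)^2/\bar X_g^2$. Then $\mathbb E\,Y_g\le2/(n_g-1)$, and $Y_g\ge1$ whenever $X_g<b_g$. In that event, buy the whole repair list of $g$.

Let $W$ be the union of all sampled and bought pieces. It meets every quota, and its paths cost at most
$$\Phi=\sum_{P\text{ sampled}}2\sigma(P)+\sum_{g:\,n_g=1}2\sigma_g+\sum_{g:\,n_g\ge2}2\sigma_gn_gY_g .$$
We have $\mathbb E\,\Phi\le320L+8\sum_g\sigma_g$.

*Derandomization.* Each $Y_g$ is a quadratic polynomial in the indicators that customers are uncovered. The probability that one or two given customers are uncovered is an explicit product, also after some choices have been fixed. The method of conditional expectations therefore finds a sample with $\Phi\le\mathbb E\,\Phi$ in polynomial time. □

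**Proof of Lemma 4.** Serve every customer outside $C^*$ directly, at extended cost at most $5e(z^1)$. Those with $p_i\ge1/5$ lie in every tree of the packing, and the cheapest tree costs at most $10L$. The others are at distance zero from the depot.

For $i\in C^*$ and $j\in V_F$, define the tentative volume
$$v_{ij}=\frac{q_iz^1_{ij}}{1-p_i}\le\frac54\,q_iz^1_{ij}.$$
These volumes place the whole demand of $i$ and have extended cost $O(L)$. Call a facility *heavy* if $\ell_j(z^1)>Q/2$. Only heavy facilities can be overloaded by $v$, and $\sum_{j\text{ heavy}}r_{0j}\le2e(z^1)$.

Partition the pairs $(i,j)$, with $i\in C^*$ and $j$ heavy, into classes. Writing $\sigma=\sigma(i)$, the pair belongs to

- class $(j,\sigma)$ if $\sigma<4r_{0j}$;
- class $(*,\sigma)$ otherwise.

For a class $g$, let $\alpha^g_i=\sum_{j:(i,j)\in g}v_{ij}$ and $b_g=\sum_ip_i\alpha_i^g$. Let $G$ be the set of classes with $b_g>0$.

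For a fixed $j$, the scales of the classes $(j,\sigma)$ sum to at most $8r_{0j}$. A class $(*,\sigma)\in G$ involves a customer with $p_i>0$, so $\sigma<2D$ by (8). These scales sum to at most $4D$. Lemma 3 thus yields a set $W$ and a network of cost $O(L+D)$. Together with the connections of the customers outside $C^*$, this network forms $T_1$.

For each $g\in G$ and each $(i,j)\in g$ with $i\in W$, deliver the fraction $b_g/\alpha^g(W)\le1$ of $v_{ij}$ directly. The extended cost of these deliveries is at most
$$\sum_g\frac{b_g\sigma_g}{Q}\le\frac2Q\sum_ip_iq_ir_{0i}\le2e(z^1).$$
The volume remaining in any class $g$ is
$$\sum_i(1-p_i)\alpha^g_i=\sum_{(i,j)\in g}q_iz^1_{ij},$$
which is exactly its volume in $z^1$.

In a class $(j,\sigma)$, leave this volume at $j$. In a class $(*,\sigma)$, redistribute it so that each facility receives the same volume from the class as in $z^1$. Any customer $i$ and facility $j$ of that class satisfy $\sigma/4\le r_{ij}\le5\sigma/4$. The assignment cost of the class is therefore at most five times its cost in $z^1$.

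No heavy facility now has a larger load than in $z^1$. The result is the required allocation $z^2$. □

### 7.4 Selecting the facilities

**Proof of Lemma 5.** If $\lambda Q<1$, then $\lambda r_{0i}\le\lambda r_{ij}+r_{0j}/Q$ for every $j$. Thus $\sum_i\lambda q_ir_{0i}\le e(z)$, and we take $h(i)=0$ for all $i$.

Otherwise, for $i\in C^*$ let $f(i)$ be a nearest facility of $V_F\setminus B_D$. One exists because $p_i<1/5$, and $r_{i,f(i)}\le\frac54\sum_jz^1_{ij}r_{ij}$. Put
$$R_i=\max\{2a_i,\ r_{i,f(i)}\},\qquad N_i=\{j\in V:r_{ij}\le R_i\}.$$
Then $\sum_i\lambda q_iR_i=O(L)$, and $\sum_{j\in N_i}z_{ij}\ge1/2$ by Markov's inequality.

Start with the depot as the only *centre*, with $R_0=0$, $N_0=\{0\}$ and $f(0)=0$. Scan $C^*$ by nondecreasing $R_i$. If some centre $k$ satisfies $r_{ik}\le2(R_i+R_k)$, put $h(i)=f(k)$. Otherwise make $i$ a centre and put $h(i)=f(i)$. In both cases $r_{i,h(i)}\le5R_i$.

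The balls $N_k$ of the centres are disjoint. Contract each of them. By (4), every cut separating a contracted ball from the depot has $x$-capacity at least one. Lemma 2 applied to $2x$ gives a tree of cost at most $2r(x)$ through all contracted balls. Doubling it gives a closed walk of cost at most $4r(x)$.

Between consecutive visits to distinct balls $N_k$ and $N_{k'}$, the walk has length at least $r_{kk'}-R_k-R_{k'}\ge r_{kk'}/2$. On the other hand, $r_{f(k),f(k')}\le\frac32r_{kk'}$. A minimum spanning tree $T_2$ on the hubs and the depot therefore costs at most $12r(x)$. □

**Proof of Lemma 6.** Give each hub $h$ the supply $\sum_{i:h(i)=h}q_i(1-z^2_{ii})$. Consider the transportation problem from the hubs to $V_F\setminus B_D$, with capacities $Q$ and unit costs $\lambda r_{hj}+r_{0j}/Q$. By Lemmas 4 and 5 and the triangle inequality, its optimal value is $O(L)$.

For each hub, rank the facilities by nondecreasing unit cost. If $h\ne0$, rank $h$ first. This is possible because then $\lambda Q\ge1$, so $r_{0h}/Q\le\lambda r_{hj}+r_{0j}/Q$ for all $j$. Among the optimal flows, choose one that minimizes the sum of flow times rank.

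If $h$ sends flow to $j$, then every facility that $h$ ranks before $j$ is full. This has two consequences:

- Each hub sends flow to at most one facility that is not full.
- A hub that is a facility and is not full keeps all its supply.

Call a hub *busy* if it is the depot or a full facility. A flow from a busy hub $h$ to a non-full facility $j$ is *short* if $r_{0j}\le2r_{0h}$, and *long* otherwise.

For each scale $\sigma$, withdraw the long flows whose destinations have scale $\sigma$. Put them back into the same set of destinations, filling each facility to capacity before starting the next.

A withdrawn flow had $r_{0h}<\sigma/2$ and $r_{hj}>r_{0j}/2>\sigma/4$. Its unit cost was at least $\lambda\sigma/4+\sigma/(2Q)$, and it is now at most $3\lambda\sigma/2+\sigma/Q$. The total cost grows by a factor of at most six, and facilities that were full remain full.

Let $H$ consist of the following facilities.

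1. The facilities that are now full. Their depot distances sum to at most the cost of the flow, which is $O(L)$.
2. The destinations of short flows. Each busy hub has at most one, so their depot distances sum to at most twice the sum in item 1.
3. The last facility used in the refilling of each scale. Their depot distances sum to at most $4D$.

All flow from busy hubs ends in $H$, and every other hub keeps its own supply. Divide the flow of each hub among its customers in proportion to their contributions to its supply. By Lemma 5 this adds $O(L)$ to the cost, and it gives $z^3$. □

### 7.5 Whole orders and routes

**Proof of Lemma 7.** Let $T$ be the union of $T_1$, $T_2$ and the edges $\{0,j\}$ for $j\in H$. It costs $O(L+D)$ and contains every node loaded by $z^3$.

For unit demands, the allocations supported on the nodes of $T$ form an integral transportation polytope. A cheapest vertex proves the lemma. From now on assume $\lambda Q\ge1$, and let $\mu=1/\lambda$.

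*Step 1: easy customers.* Serve directly every customer with $z^3_{ii}>0$. These customers are already in $T$.

Also serve directly every other customer with $q_i>\mu$, joining it to the nearest facility that it uses. That edge has length at most
$$\sum_jz^3_{ij}r_{ij}\le\lambda q_i\sum_jz^3_{ij}r_{ij},$$
so these edges cost at most $d(z^3)$ in total.

A remaining customer that uses a facility outside $H$ uses only that facility, by Lemma 6, and stays there. Let $J$ be the set of all other remaining customers. They have demands at most $\mu$ and are assigned entirely within $H$. For $j\in H$, define the target
$$\tau_j=\sum_{i\in J}q_iz^3_{ij}\le Q,\qquad\text{so that}\qquad\sum_{j\in H}\tau_j=q(J).$$

*Step 2: a nearly feasible assignment.* We apply the construction of Shmoys and Tardos (1993). At each $j\in H$, list the customers of $J$ by nonincreasing demand. Cut their masses $z^3_{ij}$ into consecutive slots of mass one, the last slot possibly being smaller.

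This is a fractional matching that saturates every customer and every complete slot. The corresponding face of the bipartite matching polytope contains an integral matching of no greater assignment cost. Let $J_j$ be the set of customers matched to slots of $j$.

Let $w_1,\dots,w_s\le\mu$ be the fractional volumes of the slots of $j$. They sum to $\tau_j$. A customer matched to slot $k\ge2$ has demand at most $w_{k-1}$. Every slot $k<s$ is matched, and its customer has demand at least $w_{k+1}$. Hence
$$\tau_j-\mu\le q(J_j)\le\tau_j+\mu. \tag{10}$$

*Step 3: minimal covers.* Keep a pool of customers, initially empty. To *trim* a facility $j$, move customers from $J_j$ to the pool, one at a time, as long as this can be done while keeping $q(J_j)>Q$. Afterwards, either $q(J_j)\le Q$ or $J_j$ is a minimal cover.

First trim every facility of $H$. Then, while the pool is not empty:

1. Choose $j\in H$ with $q(J_j)<\tau_j$. One exists because $\sum_j\tau_j=q(J)$.
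2. Move customers from the pool to $J_j$ until $q(J_j)\ge\tau_j$ or the pool is empty.
3. Trim $j$.

A trim that removes a customer leaves $q(J_j)>Q\ge\tau_j$. So after an iteration, either $q(J_j)\ge\tau_j$ or the process has ended. Each facility is therefore chosen at most once, and a chosen facility was not changed by the initial trimming.

By (10), each facility receives volume at most $2\mu$ from the pool. Its load before a trim is at most $Q+\mu$, so it releases volume at most $\mu$.

Moving customer $i$ from $j$ to $j'$ raises its assignment cost by at most $\lambda q_i(r_{0j}+r_{0j'})$. The total increase over all moves is at most
$$3\lambda\mu\sum_{j\in H}r_{0j}=3\sum_{j\in H}r_{0j}=O(L+D).$$

*Step 4: one direct delivery per cover.* For each minimal cover $J_j$, let $i$ be a member nearest to $j$. Since $q(J_j)>Q\ge1/\lambda$,
$$r_{ij}\le\frac1Q\sum_{i'\in J_j}q_{i'}r_{i'j}\le\lambda\sum_{i'\in J_j}q_{i'}r_{i'j}.$$
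Serve $i$ directly and add the edge $\{i,j\}$ to the network. By minimality, the load of $j$ falls to at most $Q$. The new edges cost no more than the assignment cost after Step 3, which is $O(L+D)$.

We now have an integral allocation $z^4$ with $d(z^4)=O(L+D)$, and the required network. Because $1/Q\le\lambda$, the triangle inequality gives
$$\frac1Q\sum_j\ell_j(z^4)r_{0j}\le\frac1Q\sum_iq_ir_{0i}+d(z^4)\le e(z)+d(z^4).$$
Hence $e(z^4)=O(L+D)$. □

**Proof of Lemma 8.** Write $\ell_j=\ell_j(z')\le Q$. Give each node with $\ell_j>Q/2$ its own route, at cost $2r_{0j}\le4\ell_jr_{0j}/Q$.

By doubling $T$ and shortcutting, arrange the other loaded nodes on a path of length at most $2r(T)$. Cut this path greedily into segments of load at most $Q$. Every segment except the last has load above $Q/2$.

A segment can be served by one route, of cost at most twice its length plus twice its least depot distance. For the last segment that distance is at most $r(T)$. For every other segment it is at most $(2/Q)\sum_j\ell_jr_{0j}$, where the sum runs over the segment. Adding the assignment cost gives the bound. Each loaded node is visited exactly once. □

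### 7.6 Worst-case results

**Proof of Theorems 1 and 2.** Suppose first that $\lambda Q\ge1$ or that all demands equal one.

For Theorem 1, compute a solution of value $LB$ and apply Lemma 1. Lemmas 4–8 then return a feasible solution of cost $O(L+D)=O(LB)$.

For Theorem 2, take a solution of value $LB_0$. Conditions (8) hold with $z^1=z$ and $D=\max_jr_{0j}$, and the same lemmas apply.

In the remaining case, run the rounding procedure with $\lambda$ replaced by $1/Q$. The constraints do not depend on $\lambda$, and the cost of the fractional solution grows by a factor of at most $\theta$. The solution returned is no more expensive under the true tariff. □

**Proof of Theorem 3.** (a) Take a PARTITION instance with numbers $q_i\le Q$ summing to $2Q$, and put $\lambda=\gamma/Q$. Place two facilities at the depot and all customers at distance one from it. If a partition exists, then $OPT\le2\lambda Q=2\gamma$. Otherwise some customer must be visited, and $OPT\ge2$.

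For the gap, use this construction with $Q=3$ and three customers of demand 2. Visiting both facilities and setting $z_{ij}=1/2$ for each of them satisfies (1)–(5) at cost $2\gamma$. No inequality (7) has $\rho>0$. Thus $LB\le2\gamma$, while $OPT\ge2$.

(b) Take a 3-PARTITION instance with positive integers $s_1,\dots,s_{3m}$ summing to $mA$. The problem is NP-complete even when $A$ is polynomial in $m$. For an integer $K\ge2$, put
$$k=AK^3,\qquad Q=A^2K^4,\qquad \eta=1/\sqrt Q,$$
so that $k\eta=K$ and $kA=Q/K$. Build a tree metric as follows:

- Attach $m$ facilities to the depot by edges of length 1.
- Attach to each facility $Q-kA$ *small* customers of demand 1, by edges of length $\eta$.
- Attach to the depot $3m$ *large* customers of demands $ks_1,\dots,ks_{3m}$, by edges of length $K$.

In the first variant, a small customer may use only its own facility, and a large customer may use any facility. In the second variant, the minimum charge affects only small customers, since $k\ge\sqrt Q$.

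If a 3-partition exists, give each facility its small customers and one triple. The cost per facility is at most
$$2+Q\eta^2+\frac{K+1}{K}\le5,$$
so $OPT\le5m$.

Suppose no 3-partition exists. A solution that visits a large customer costs at least $2K$. In any other solution, some facility receives large demand at least $k(A+1)$. At least $k$ of its small customers are then visited directly or, in the second variant, assigned to another facility. Each of them contributes at least $2\eta$ to the cost. Thus $OPT\ge2k\eta=2K$.

The instance has $n=O(mA^2K^4)$ nodes. If $K$ is a sufficiently large fixed power of $mA$, the reduction is polynomial and $2K/(5m)>n^{1/4-\varepsilon}$. □
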